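# Beating the 1/N rate of feature hashing using the norms of other points

Claude

*Autonomous unpublished manuscript*

**Abstract** Feature hashing estimates inner products from $N$-dimensional sketches with squared error of order $1/N$. Verma, Pratap and Thakur (2022) improve the constant by using the norms of the two vectors being compared. We ask what the norms of the *other* points of the dataset are worth, and show that they change the rate. Suppose the covariance of the data has eigenvalues $i^{-\gamma}$ with $\gamma>1$. Under a moment condition, a ridge regression on the sketches and norms of $M$ other points gives squared error of order
$$N^{-1}M^{1-\gamma}\log^{\gamma}M+N^{-(\gamma+1)/2}.$$
No estimator does better in the worst case, and without these norms the order $1/N$ cannot be improved. The second term is caused by birthday collisions. For a Gaussian projection it becomes $N^{-\gamma}$, which is optimal among all oblivious linear sketches. Thus two sketches with the same classical variance bound have different optimal exponents. We derive these rates from matching upper and lower bounds for general spectra.

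**Keywords** Dimensionality reduction · Feature hashing · Control variates · Minimax rate · Sketching

## 1 Introduction

A large dataset is often stored only through short linear sketches of its points, from which its Gram matrix is later estimated. Feature hashing (Charikar et al., 2002; Weinberger et al., 2009) is among the cheapest such sketches. It is chosen without looking at the data, and it reads each nonzero entry once.

**Definition 1** (Feature hashing) Let $g:[D]\to\{\pm1\}$ be a 4-wise independent sign function. Let $h:[D]\to[N]$ be independent of $g$, with $\Pr[h(i)=h(j)]\le 1/N$ for $i\ne j$. The sketch of $x\in\mathbb R^D$ is $Sx$, where $S_{ki}=g(i)\mathbf 1[h(i)=k]$.

Let $a,b$ have squared norms $m_1,m_2$, inner product $\lambda$ and sketches $\alpha,\beta$. The estimator $Y=\langle\alpha,\beta\rangle$ has variance at most $(m_1m_2+\lambda^2)/N$. Verma et al. (2022) store the norm of every point and construct control variate and maximum likelihood estimators. In their Gaussian limit, the latter has asymptotic variance
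$$\frac{(m_1m_2-\lambda^2)^2}{N(m_1m_2+\lambda^2)}.$$
This is still of order $1/N$, and nothing is gained when $\lambda=0$. Each of these estimates reads only two of the stored norms. **How small can the error be made if an estimate may read all of them?**

**Why other norms are relevant:** Put $E=S^TS-I$. The error of $Y$ is $a^TEb$, and the same matrix $E$ acts on all pairs. Every stored norm gives an exact measurement of this matrix, because $\|Sx\|^2-\|x\|^2=x^TEx$. Moreover, for i.i.d. centred Gaussian vectors $x,a,b$ and symmetric $A$,
$$\mathrm{Var}[x^TAx]=2\,\mathbb E(a^TAb)^2 .$$
So a correction that repairs the norms of typical points also repairs their inner products.

**The model:** The points $a,b,x_1,\dots,x_M$ are i.i.d. from an unknown distribution $P$, independently of $S$. An *estimator* sees $S$ together with the sketches and norms of all $M+2$ points. We write $y_j=Sx_j$ and $\Sigma=\mathbb E\,xx^T$, and assume $N\ge2$.

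### 1.1 Our contribution

Our estimator uses the control variates $r_j=\|x_j\|^2-\|y_j\|^2$. For $\tau>0$, let $\hat W$ minimise
$$\min_{w_0\in\mathbb R}\ \frac1M\sum_{j=1}^M\big(r_j-y_j^TWy_j-w_0\big)^2+\tau\|W\|_F^2\tag{1}$$
over symmetric $N\times N$ matrices $W$. The *norm-calibrated estimator* is
$$\hat Y_{NC}=\langle\alpha,\beta\rangle+\alpha^T\hat W\beta .$$

Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be a nonzero summable sequence, to be thought of as the spectrum of $\Sigma$. Define
$$t_k=\sum_{i>k}\sigma_i,\qquad T_K=\text{the sum of the products }\sigma_i\sigma_j\text{ other than the }K\text{ largest}.$$
Pairs $(i,j)$ are ordered, and real subscripts are rounded down. The classical error level is $T_0/N=t_0^2/N$. The following statements hold up to constant factors, in the values and in the subscripts.

- **Upper bound.** With feature hashing, $\hat Y_{NC}$ has squared error
$$\frac{T_M+t_0\,t_{\sqrt N}}{N}\tag{2}$$
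with any prescribed constant probability (Theorem 5). In effect, each norm deletes the largest remaining term of $\frac1N\sum_{i,j}\sigma_i\sigma_j$ until a floor is reached. The parameter $\tau$ can be chosen from the norms themselves (Corollary 6).
- **Lower bound.** Unless three eigenvalues carry almost all of the trace, (2) is minimax optimal in high dimension. This holds among all estimators and for every hash family (Theorem 9).
- **The cost of hashing.** With a Gaussian projection the error is $(T_M+t_0t_N)/N$, and no oblivious linear sketch does better (Theorems 5 and 9).

For example, take $\sigma_i=i^{-2}$. The optimal squared error is of order $N^{-1}$ when only the pair's own norms are used. It is $N^{-3/2}$ for feature hashing with $\sqrt N\log^2N$ further norms, and $N^{-2}$ for a Gaussian projection with $N\log^2N$ further norms.

### 1.2 Related work

Li et al. (2006) introduced maximum likelihood with known norms for random projections, and Kang and Hooker (2017) used the norms as control variates. Verma et al. (2022) brought both methods to feature hashing. Kang et al. (2026) prove that the two methods are asymptotically equivalent in suitable exponential families, and give a fixed point algorithm. The inner product estimators of these papers use the norms of the pair alone. They are therefore subject to the $1/N$ lower bound of Theorem 9 with $M=0$.

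Other improvements change what is stored. Li et al. (2020) keep exact inner products of each point with extra vectors. Błasiok and Tsourakakis (2016) and Ryder et al. (2019) adapt the projection to the data. Such methods, like PCA, lie outside our model, in which the stored information is exactly that of Verma et al. Larsen et al. (2021) obtain a $1/N^2$ bound for the median of three hash tables. It is expressed through $\ell_1$ norms, so it helps for vectors that are nearly sparse. Sao (2026) bounds what any decoder can recover about the distance of a Gaussian pair from its linear sketch.

Several of our ideas have precedents.

- Tomasi and Kanade (1992) recover an unknown metric from known lengths and right angles. Chen et al. (2015) recover matrices from quadratic measurements.
- Matrices of the form $I+\sum_jw_jy_jy_j^T$ are used in ellipsoid fitting (Potechin et al., 2023).
- A growing number of control variates can improve the Monte Carlo rate (Oates et al., 2017; Portier and Segers, 2019).
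- Nelson and Nguyễn (2013a,b) show, by a second moment bound and a birthday argument, that hashing embeds subspaces of dimension about $\sqrt N$ and no more.
- Our regression analysis uses the effective dimension (Caponnetto and De Vito, 2007) and a variant of the small-ball method (Mendelson, 2015).

To our knowledge, the rate (2), its optimality and the gap to Gaussian projections are new.

**Organization of the paper:** Section 2 gives the assumptions and tools. Section 3 proves the upper and lower bounds. Section 4 evaluates them for standard spectra, and Sect. 5 lists open questions.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$. The mean squared error of $\hat Y_{NC}$ over the pair $(a,b)$ is
$$\mathcal R=\mathbb E\big[(\hat Y_{NC}-\lambda)^2\mid S,x_1,\dots,x_M\big]=\|E+S^T\hat WS\|_\Sigma^2 .\tag{3}$$

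**Definition 2** (Data) For $\kappa\ge3$, the class $\mathcal P(\sigma,\kappa)$ consists of the distributions on $\mathbb R^D$ with the following two properties.

1. For each $k\ge0$, the eigenvalues of $\Sigma$ other than the $k$ largest sum to at most $t_k$.
2. For each symmetric $A$, the variable $f=x^TAx-\mathrm{Tr}(\Sigma A)$ satisfies
$$\kappa^{-1}\|A\|_\Sigma\le\|f\|_{L^2}\le\|f\|_{L^4}\le\kappa\|A\|_\Sigma .\tag{4}$$

Every centred Gaussian satisfies (4) with $\kappa=3$, since $\mathbb Ef^2=2\|A\|_\Sigma^2$ and $\mathbb Ef^4\le60\|A\|_\Sigma^4$. For a suitable $\kappa$, so does any linear image of independent standardised variables with bounded eighth moments and fourth moments bounded away from 1. Nothing is assumed about the eigenvectors.

**Lemma 1** *Let $\Phi(\tau)=\sum_{i,j}\min(\sigma_i\sigma_j,\tau)$.*

*(a) For every integer $K\ge0$, $T_K=\max_{\tau\ge0}(\Phi(\tau)-K\tau)$.*

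*(b) Replacing $\sigma$ by a nonincreasing sequence with smaller tail sums increases neither $\Phi$ nor $T_K$.*

*(c) Suppose $t_3\ge\eta t_0$, and put $L=\lceil64/\eta^2\rceil$. Let $T'$ be the sum of the products $\sigma_{2i}\sigma_{2j}$, $2\le i,j\le N$, other than the $M$ largest. Then $T_{LM}\le L(T'+2t_0t_{2N})$.*

**Definition 3** (Sketch) Let $k\le N$ and $0<\epsilon<1$. A random $N\times D$ matrix $S$ is a *$(k,\epsilon)$-sketch* if the following hold.

- (S1) $\mathbb E[\mathrm{Tr}(EA)^2]\le\frac2N\|A\|_F^2$ for every symmetric $A$.
- (S2) $\mathbb E\|U^TEU\|\le\epsilon$ for every matrix $U$ with at most $2k$ orthonormal columns.

By (S1), $\mathbb E(u^TEv)^2\le2/N$ for all unit vectors $u,v$.

**Lemma 2** *Feature hashing is a $(\lfloor\epsilon\sqrt N/3\rfloor,\epsilon)$-sketch. A matrix of i.i.d. $\mathcal N(0,1/N)$ entries is a $(\lfloor c\epsilon^2N\rfloor,\epsilon)$-sketch for an absolute constant $c>0$.*

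Both lemmas are proved in the Appendix. We also use the following standard facts, in which TV denotes total variation distance.

- **(F1)** (Paley–Zygmund) If $X\ge0$, then $\Pr[X\ge\mathbb EX/2]\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
- **(F2)** A centred Gaussian vector $z$ satisfies $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$ and $\mathbb E\|z\|^8\le105(\mathbb E\|z\|^2)^4$.
- **(F3)** $\mathrm{TV}(\mathcal N(m,s^2I),\mathcal N(m',s^2I))\le\|m-m'\|/s$. If $\Omega,\Omega'$ have spectra in $[\frac12,\frac32]$, then $\mathrm{TV}(\mathcal N(0,\Omega)^{\otimes N},\mathcal N(0,\Omega')^{\otimes N})\le C\sqrt N\|\Omega-\Omega'\|_F$. Both follow from Pinsker's inequality.
- **(F4)** (Vershynin, 2018) An $N\times r$ standard Gaussian matrix $G$ with $r\le N$ satisfies $\mathbb E\|G\|\le2\sqrt N$ and $\mathbb E\|G^TG/N-I\|\le C\sqrt{r/N}$.
- **(F5)** (Symmetrisation and contraction; Ledoux and Talagrand, 1991) For i.i.d. vectors $\psi_l$, independent random signs $e_l$ and a set $\mathcal D$,
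$$\mathbb E\sup_{\Delta\in\mathcal D}\Big|\frac1n\sum_{l=1}^n|\langle\psi_l,\Delta\rangle|-\mathbb E|\langle\psi_1,\Delta\rangle|\Big|\le4\,\mathbb E\sup_{\Delta\in\mathcal D}\Big|\Big\langle\frac1n\sum_{l=1}^ne_l\psi_l,\Delta\Big\rangle\Big|.$$
- **(F6)** (Diaconis et al., 1992) A block of fixed size in a uniformly random $D\times D$ orthogonal matrix, multiplied by $\sqrt D$, converges in TV to a standard Gaussian matrix as $D\to\infty$.

The lower bounds use the following form of Le Cam's two-point argument.

**Lemma 3** *Let the observation $O$ and the target $\lambda$ be functions of a random element $\omega$. Let $\Psi$ be a map such that the laws of $\omega$ and $\Psi\omega$ are within $\epsilon$ in TV. Suppose that, with probability at least $p$,*
$$O(\Psi\omega)=O(\omega)\quad\text{and}\quad|\lambda(\Psi\omega)-\lambda(\omega)|\ge2s .$$
*Then every estimator based on $O$ errs by at least $s$ with probability at least $(p-\epsilon)/2$.*

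*Proof* Fix the estimator's internal randomness, and let $B$ be the set of $\omega$ on which it errs by at least $s$. On the stated event, $\omega\in B$ or $\Psi\omega\in B$. Hence $p\le2\Pr[B]+\epsilon$. □

## 3 Analysis

We begin by showing that a good correction matrix of small Frobenius norm exists. Its construction uses $\Sigma$. In Sect. 3.1 we show that (1) does as well, up to constants, without knowing $\Sigma$.

**Theorem 4** *Let $S$ be a $(k,\epsilon)$-sketch with $k\ge1$, let $P\in\mathcal P(\sigma,\kappa)$ and let $\tau>0$. With probability at least $1-6\epsilon$, there is a symmetric matrix $W_*$, determined by $S$, $\Sigma$ and $\tau$, such that*
$$\|E+S^TW_*S\|_\Sigma^2+\tau\|W_*\|_F^2\le\frac{C}{\epsilon^3}\cdot\frac{\Phi(\tau)+t_0t_k}{N},$$
*where $C$ is an absolute constant.*

*Proof* Let $\nu_1\ge\nu_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. We use these coordinates, so that $E_{ij}=u_i^TEu_j$. Call the indices $i\le2k$ the head and the others the tail.

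Let $U$ have the head eigenvectors as columns, and let $\Sigma_1$ be the diagonal matrix of head eigenvalues. Let $Z$ have the columns $\sqrt{\nu_i}\,Su_i$ for $i$ in the tail. On the head, define
$$H_{ij}=E_{ij}\,\mathbf 1[\nu_i\nu_j>\tau],$$
and pad $H$ with zeros where necessary. By (S1) and Lemma 1(b),
$$\mathbb E\big[\|E-H\|_\Sigma^2+\tau\|H\|_F^2\big]\le\frac{2\Phi(\tau)+4t_0t_k}{N},\quad
\mathbb E\|\Sigma_1^{1/2}H\|_F^2\le\frac{4kt_0}N,\quad
\mathbb E\|H\|_F^2\le\frac{8k^2}N.\tag{5}$$

Split the tail into the blocks $\{lk+1,\dots,(l+1)k\}$, $l\ge2$, with eigenvector matrices $U_l$. By (S2), $\mathbb E\|SU_l\|^2\le2$. Each $\nu_{lk+1}$ is at most the average of the $k$ eigenvalues preceding it. Therefore
$$\mathbb E\|Z\|^2\le\sum_{l\ge2}\nu_{lk+1}\,\mathbb E\|SU_l\|^2\le\frac{2t_k}k.\tag{6}$$

By Markov's inequality, with probability at least $1-6\epsilon$ we have $\|U^TEU\|\le\frac12$, and each of the four variables in (5) and (6) is at most $1/\epsilon$ times its bound. On this event put
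$$V=SU(I+U^TEU)^{-1},\qquad W_*=-VHV^T .$$
Then $V^TSU=I$ and $\|V\|^2=\|(I+U^TEU)^{-1}\|\le2$. In particular $\|W_*\|_F^2\le4\|H\|_F^2$.

Since $V^TS\Sigma^{1/2}=[\,\Sigma_1^{1/2},\ V^TZ\,]$, we have
$$\Sigma^{1/2}(E+S^TW_*S)\Sigma^{1/2}=\Sigma^{1/2}(E-H)\Sigma^{1/2}-\begin{bmatrix}0&\Sigma_1^{1/2}HV^TZ\\ Z^TVH\Sigma_1^{1/2}&Z^TVHV^TZ\end{bmatrix}.$$
It follows that
$$\|E+S^TW_*S\|_\Sigma^2\le2\|E-H\|_\Sigma^2+8\|Z\|^2\|\Sigma_1^{1/2}H\|_F^2+8\|Z\|^4\|H\|_F^2 .$$
The last two terms are at most $64t_0t_k/(\epsilon^2N)$ and $256t_k^2/(\epsilon^3N)$. The first term and $\tau\|W_*\|_F^2$ are controlled by the first variable in (5). □

### 3.1 Error reduction using the norms of other points

In this subsection, $c$ and $C$ denote positive constants depending only on $\kappa$ and $\delta$.

**Theorem 5** *Let $0<\delta<1$, let $S$ be a $(k,\delta/10)$-sketch with $k\ge1$, and let $P\in\mathcal P(\sigma,\kappa)$. Let $K$ be an integer with $1\le K\le cM$, and let $\tau>0$ satisfy $\tau\ge T_K/K$. Then, with probability at least $1-\delta$,*
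$$\mathcal R\le C\,\frac{K\tau+t_0t_k}{N}.$$
*In particular, if $\sigma$ is positive, then $K=\lfloor cM\rfloor$ and $\tau=T_K/K$ give*
$$\mathcal R\le C\,\frac{T_{cM}+t_0t_{c\sqrt N}}N\ \text{ for feature hashing},\qquad
\mathcal R\le C\,\frac{T_{cM}+t_0t_{cN}}N\ \text{ for a Gaussian projection}.$$

If a subscript here rounds down to zero, the plain estimator $Y$ attains the bound, because $\mathbb E\|E\|_\Sigma^2\le2t_0^2/N$. By Markov's inequality, the same bounds hold for $(\hat Y_{NC}-\lambda)^2$ with probability $1-2\delta$, after enlarging $C$.

*Proof* Put $\epsilon=\delta/10$. Let $\hat v(A)=\min_{w_0}\frac1M\sum_j(x_j^TAx_j-w_0)^2$, a nonnegative quadratic form in $A$. The objective (1) equals
$$F(W)=\hat v(E+S^TWS)+\tau\|W\|_F^2 .$$
By Lemma 1(a), $\Phi(\tau)\le K\tau+T_K\le2K\tau$.

*Step 1: effective dimension.* Let $\Gamma=S\Sigma S^T$ have eigenvalues $\gamma_i$, and set
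$$d=\sum_{i,j}\frac{\gamma_i\gamma_j}{\gamma_i\gamma_j+\tau}.$$
With $\nu_i,u_i$ as in the previous proof, $\Gamma\otimes\Gamma$ is the sum of the matrices $X_{ij}=\nu_i\nu_j(Su_i\otimes Su_j)(Su_i\otimes Su_j)^T$, each of rank at most one. Since $(\Gamma\otimes\Gamma+\tau I)^{-1}\preceq(X_{ij}+\tau I)^{-1}$,
$$d=\sum_{i,j}\mathrm{Tr}\big[X_{ij}(\Gamma\otimes\Gamma+\tau I)^{-1}\big]\le\sum_{i,j}\min\Big(1,\frac{\nu_i\nu_j\|Su_i\|^2\|Su_j\|^2}\tau\Big).$$
By (S1), $\mathbb E\|Su_i\|^4\le4$. The Jensen and Cauchy–Schwarz inequalities, with Lemma 1(b), give $\mathbb Ed\le4\Phi(\tau)/\tau\le8K$. So $d\le8K/\epsilon$ with probability at least $1-\epsilon$. Fix such an $S$.

*Step 2: a uniform comparison.* We claim that, with probability at least $1-\epsilon$, every symmetric $\Delta$ satisfies
$$\|S^T\Delta S\|_\Sigma^2\le48\kappa^{10}\,\hat v(S^T\Delta S)+\tau\|\Delta\|_F^2 .\tag{7}$$
The left side is $\|\Delta\|_\Gamma^2$. By homogeneity it suffices to treat the set
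$$\mathcal D=\{\Delta:\ \|\Delta\|_\Gamma=1,\ \tau\|\Delta\|_F^2\le1\}.$$

Let $n=\lfloor M/2\rfloor\ge M/3$, and for $l\le n$ let $\psi_l=(y_{2l}y_{2l}^T-y_{2l-1}y_{2l-1}^T)/\sqrt2$. For $\Delta\in\mathcal D$, condition (4) shows that $\xi=\langle\psi_1,\Delta\rangle$ has $\|\xi\|_{L^2}\ge1/\kappa$ and $\|\xi\|_{L^4}\le\sqrt2\kappa$. Hölder's inequality gives
$$\mathbb E|\xi|\ge\|\xi\|_{L^2}^3/\|\xi\|_{L^4}^2\ge1/(2\kappa^5).$$

Let $\bar\psi=\frac1n\sum_le_l\psi_l$. In an eigenbasis of $\Gamma$, condition (4) gives $\mathbb E\bar\psi_{ij}^2\le\kappa^2\gamma_i\gamma_j/n$. On $\mathcal D$ we have $\sum_{i,j}(\gamma_i\gamma_j+\tau)\Delta_{ij}^2\le2$. By Cauchy–Schwarz,
$$\mathbb E\sup_{\Delta\in\mathcal D}|\langle\bar\psi,\Delta\rangle|\le\Big(2\sum_{i,j}\frac{\mathbb E\bar\psi_{ij}^2}{\gamma_i\gamma_j+\tau}\Big)^{1/2}\le\kappa\sqrt{2d/n}.$$
By (F5) and Markov's inequality, $\frac1n\sum_l|\langle\psi_l,\Delta\rangle|\ge1/(4\kappa^5)$ on all of $\mathcal D$, except with probability $16\kappa^6\sqrt{2d/n}$. This probability is at most $\epsilon$ when $K\le cM$. Finally, $(s-w_0)^2+(s'-w_0)^2\ge(s-s')^2/2$ gives
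$$\hat v(S^T\Delta S)\ge\frac1M\sum_l\langle\psi_l,\Delta\rangle^2\ge\frac1{48\kappa^{10}},$$
which proves (7).

*Step 3: conclusion.* Take $W_*$ from Theorem 4, and put $A_*=E+S^TW_*S$ and $\Delta=\hat W-W_*$. The matrix $A_*$ does not depend on the sample. So (4) and Markov's inequality give $\hat v(A_*)\le\kappa^2\|A_*\|_\Sigma^2/\epsilon$ with probability at least $1-\epsilon$. Since $\hat W$ minimises the quadratic function $F$,
$$\hat v(S^T\Delta S)+\tau\|\Delta\|_F^2=F(W_*)-F(\hat W)\le F(W_*).$$
Combining this with (3), (7) and Theorem 4,
$$\mathcal R\le2\|A_*\|_\Sigma^2+96\kappa^{10}F(W_*)\le C\,\frac{\Phi(\tau)+t_0t_k}N\le 2C\,\frac{K\tau+t_0t_k}N .$$
The failure probabilities add up to at most $9\epsilon<\delta$. □

The spectrum need not be known in advance, because the norms can also serve as validation data.

**Corollary 6** *In the setting of Theorem 5, take $2M$ other points, where $M\ge C$. Let $\bar m$ be the mean squared norm of the first $M$. Solve (1) on these points for every $\tau\in[4^{-M}\bar m^2,\,8\bar m^2]$ that is an integer power of two. Keep the solution whose residuals $r_j-y_j^T\hat Wy_j$ have the least empirical variance on the remaining $M$ points. Then, with probability at least $1-2\delta$,*
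$$\mathcal R\le C\,\frac{T_{cM}+t_0t_k+2^{-M}t_0^2}N .$$

The proof is in the Appendix.

### 3.2 Lower bounds for every estimator

The two terms of (2) have different causes. The floor comes from the kernel of $S$. A rotation within the kernel changes neither the sketch nor the norm of a point, but it does change its inner products.

**Proposition 7** *Suppose $t_1\ge\eta t_0$ and $2\le q\le n\le D$. Let $J\subseteq[D]$ be a uniformly random set of $n$ coordinates, independent of $S$. Suppose that $\dim(\ker S\cap\mathbb R^J)\ge q$ with probability at least $p_0$. Then for every $M$ and every estimator $\hat Y$, even one that is told $P$, there is a Gaussian $P\in\mathcal P(\sigma,3)$ such that*
$$\Pr\Big[(\hat Y-\lambda)^2\ge c\,\frac{q\,t_0t_n}{n^2}\Big]\ge c\,p_0 ,$$
*where $c>0$ depends only on $\eta$.*

*Proof* We may assume $t_n>0$. Draw $u_1,u_2,\dots$ independently and uniformly from the unit sphere of $\mathbb R^J$, and let
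$$\Sigma_0=\frac12\sum_i\sigma_iu_iu_i^T,\qquad s^2=\frac{t_n}{2n},\qquad P=\mathcal N(0,\Sigma_0+s^2I_J).$$
The covariance has rank $n$. For $k<n$, removing the first $k$ terms of $\Sigma_0$ from it leaves trace $(t_k+t_n)/2\le t_k$. Hence $P\in\mathcal P(\sigma,3)$. This random $P$ is independent of $S$, so it suffices to prove the bound on average over $P$.

Condition on a pair $(S,J)$ for which $\ker S\cap\mathbb R^J$ contains a $q$-dimensional subspace, and let $\Pi$ project onto that subspace. Write $a=a_0+sz$, where $a_0\sim\mathcal N(0,\Sigma_0)$ and $z\sim\mathcal N(0,I_J)$ are independent. Put
$$v=\Pi a_0,\qquad w=\Pi b,\qquad X=\|v\|^2\|w\|^2-\langle v,w\rangle^2,\qquad\mu=qt_0/n .$$

We first show that $X$ is often of order $\mu^2$. Given the $u_i$, the vectors $v$ and $w$ are independent Gaussians with covariances $B=\Pi\Sigma_0\Pi$ and $B+s^2\Pi$. Therefore
$$\mathbb EX\ge\mathbb E\big[(\mathrm{Tr}B)^2-\mathrm{Tr}(B^2)\big]=\frac{q(q-1)}{4n^2}\sum_{i\ne j}\sigma_i\sigma_j\ge\frac{\eta\mu^2}8,$$
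where we used $\sum_{i\ne j}\sigma_i\sigma_j\ge t_0t_1$. Also,
$$\mathbb E\|\Pi u_i\|^8=\prod_{l=0}^3\frac{q+2l}{n+2l}\le105(q/n)^4 .$$
By (F2) and Minkowski's inequality, $\mathbb E\|v\|^8$ and $\mathbb E\|w\|^8$ are at most $C\mu^4$. Hence $\mathbb EX^2\le C\mu^4$. By (F1), $X\ge\eta\mu^2/16$ with probability at least some $p_1=p_1(\eta)>0$.

Let $\epsilon=p_1/4$ and $\theta=\epsilon s/\sqrt\mu\le\frac12$. If $X>0$, consider the two rotations $R_\pm$ through angles $\pm\theta$ in the plane of $v$ and $w$, which fix its orthogonal complement. They satisfy $|\langle(R_+-R_-)v,w\rangle|=2\sqrt X\sin\theta$. So one of them, which we call $R$, satisfies
$$|\langle(R-I)v,w\rangle|\ge\sqrt X\sin\theta .$$
If $X=0$, put $R=I$. Let $\omega=((u_i),(x_j),a_0,b,a)$, and let $\Psi$ replace $a$ by $Ra$. We check the hypotheses of Lemma 3.

- The plane lies in $\ker S$, so $SRa=Sa$. Also $\|Ra\|=\|a\|$. The observation is therefore unchanged.
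- Given the other components of $\omega$, the laws of $a$ and $Ra$ are $\mathcal N(a_0,s^2I_J)$ and $\mathcal N(Ra_0,s^2I_J)$. Since $\|(R-I)a_0\|\le\theta\|v\|$, (F3) bounds the TV distance by $\theta\,\mathbb E\|v\|/s\le\epsilon$.
- The target changes by $\langle(R-I)v,w\rangle+s\langle(R-I)z,b\rangle$, and the second term is conditionally symmetric. So with probability at least $p_1/2$, the change has magnitude at least $\frac14\sqrt\eta\,\mu\sin\theta\ge\frac18\epsilon s\sqrt{\eta\mu}$.

As $s^2\mu=qt_0t_n/(2n^2)$, Lemma 3 and averaging over $(S,J)$ finish the proof. □

The term $T_M$ arises because $M$ norms impose only $M$ linear constraints on the geometry of the data.

**Proposition 8** *There are an absolute constant $c>0$ and a function $D_0(N)$ with the following property. Let $S$ be any random $N\times D$ matrix with $D\ge D_0(N)$. For every estimator $\hat Y$ there is a Gaussian $P\in\mathcal P(\sigma,3)$ such that*
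$$\Pr\big[(\hat Y-\lambda)^2\ge c\,T'/N\big]\ge c,$$
*where $T'$ is as in Lemma 1(c).*

*Proof* Let $\epsilon$ be a small absolute constant, and let $\Lambda=\frac12\mathrm{diag}(\sigma_2,\sigma_4,\dots,\sigma_{2N})$. Draw an $N\times N$ matrix $\Theta$ with i.i.d. $\mathcal N(0,\epsilon^2/N)$ entries. Set
$$\Omega=\begin{bmatrix}I&\Theta\\\Theta^T&I\end{bmatrix}\ \text{ if }\|\Theta\|\le\tfrac12,\qquad\Omega=I\ \text{ otherwise}.$$
Independently, draw a uniformly random $D\times2N$ matrix $U$ with orthonormal columns. A point of $P$ is
$$x=U\Omega^{1/2}\begin{bmatrix}x'\\x''\end{bmatrix},$$
where the latent vectors $x',x''\sim\mathcal N(0,\Lambda)$ are independent. The $i$-th eigenvalue of its covariance is at most $\frac34\sigma_i$, so $P\in\mathcal P(\sigma,3)$. Again it suffices to average over $P$.

Condition on $S$, and choose an $N\times D$ matrix $S_0$ with orthonormal rows whose row space contains that of $S$. We give the estimator all the norms, all the latent vectors, and the matrix $\Xi=\sqrt D\,S_0U\Omega^{1/2}$. These determine the sketches. By (F6), for $D\ge D_0(N)$ we may replace $\sqrt D\,S_0U$ by a standard Gaussian matrix, at a cost of $\epsilon$ in probability. Given $\Theta$, the rows of $\Xi$ are then i.i.d. $\mathcal N(0,\Omega)$.

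When $\|\Theta\|\le\frac12$,
$$\|x\|^2=\|x'\|^2+\|x''\|^2+2x'^T\Theta x'',\qquad
\lambda=\langle a',b'\rangle+\langle a'',b''\rangle+a'^T\Theta b''+b'^T\Theta a''.\tag{8}$$
Consider the space of $N\times N$ matrices
$$\mathcal B=\{B:\ B^Ta'=0,\ \ Bb''=0,\ \ x_j'^TBx_j''=0\text{ for all }j\le M\}.$$
By (8), moving $\Theta$ in a direction from $\mathcal B$ changes none of the $M+2$ norms. Let $B_0$ be the orthogonal projection of $b'a''^T$ onto $\mathcal B$.

Condition on the vectors that define $\mathcal B$; they are independent of $(b',a'')$. Let $\Pi'$ and $\Pi''$ project onto the orthogonal complements of $a'$ and $b''$. Then $\mathbb E\|B_0\|_F^2$ is the trace of the compression of $(\Pi'\Lambda\Pi')\otimes(\Pi''\Lambda\Pi'')$ to $\mathcal B$. The space $\mathcal B$ has codimension at most $M$ in the range of $\Pi'\otimes\Pi''$. So this trace is at least the sum of all eigenvalues of the tensor product other than the $M$ largest. By interlacing, that sum is at least $T'/4$.

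Applying (F2) first to $b'$ and then to $a''$ gives $\mathbb E\|B_0\|_F^4\le9(\mathbb E\|B_0\|_F^2)^2$. By (F1),
$$\Pr\big[\|B_0\|_F^2\ge T'/8\big]\ge1/36 .$$

Let $\omega$ consist of the latent vectors, $\Theta$ and $\Xi$. Let $\Psi$ add $\epsilon^2N^{-1/2}B_0/\|B_0\|_F$ to $\Theta$, or nothing if $B_0=0$, and leave the rest unchanged. By (F4), $\|\Theta\|\le\frac14$ except with probability $8\epsilon$. On this event (8) applies both before and after the shift. The observation is then unchanged, while $\lambda$ moves by $\epsilon^2\|B_0\|_F/\sqrt N$.

It remains to bound the TV distance. Given the latent vectors, (F3) shows that the shift changes the law of $\Theta$ by at most $\epsilon$. When $\|\Theta\|\le\frac14$, the laws of $\Xi$ at the original and shifted parameters differ by at most $C\epsilon^2$. So the laws of $\omega$ and $\Psi\omega$ are within $C\epsilon$. For small $\epsilon$, Lemma 3 with $p=\frac1{36}-8\epsilon$ proves the claim. □

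**Theorem 9** *Suppose $t_3\ge\eta t_0$ and $D\ge\max(D_0(N),250N)$, and let $M\ge0$. There are constants $c,C>0$, depending only on $\eta$, with the following property. For every random $N\times D$ matrix $S$ and every estimator $\hat Y$, some Gaussian $P\in\mathcal P(\sigma,3)$ satisfies*
$$\Pr\Big[(\hat Y-\lambda)^2\ge c\,\frac{T_{CM}+t_0t_{2N}}N\Big]\ge c .$$
*If $S$ has at most one nonzero entry per column, as in feature hashing, the same holds with $t_{5\sqrt N}$ in place of $t_{2N}$.*

*Proof* Any $2N$ columns of $S$ have a kernel of dimension at least $N$. So Proposition 7 applies with $n=2N$, $q=N$ and $p_0=1$, and gives the error level $ct_0t_{2N}/N$. Proposition 8 gives the level $cT'/N$. By Lemma 1(c), the larger of these is at least a constant multiple of $(T_{CM}+t_0t_{2N})/N$.

For the second claim, fix $S$. Assign each column to the row of its nonzero entry, and assign zero columns arbitrarily. Two columns assigned to the same row are linearly dependent.

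Let $m=\lceil\sqrt N\rceil+1$ and $n=2m\le5\sqrt N$. Draw two groups of $m$ columns, independently and uniformly with replacement. By Maclaurin's inequality, a repeated row within a group is least likely when the $N$ rows are equally likely. So each group contains a repeated row with probability at least
$$1-e^{-m(m-1)/(2N)}\ge1-e^{-1/2}.$$
Some column is drawn twice with probability at most $n^2/(2D)\le1/20$. Hence a uniformly random set of $n$ columns contains two disjoint dependent pairs with probability at least $(1-e^{-1/2})^2-\frac1{20}>\frac1{10}$.

Proposition 7 with $q=2$ now gives the level $ct_0t_{5\sqrt N}/N$. Take the larger of this level and the one in the first claim. □

*Remark 1* In Proposition 8 the estimator receives $\Xi$, from which it can simulate any number of further sketches. So in the worst case, sketches without their norms do not improve the rate.

*Remark 2* The hard instance for hashing is supported on $O(\sqrt N)$ coordinates. It therefore does not conflict with the Gaussian limit of Verma et al., which concerns well spread vectors. In fact, for each $N$ and $\delta$ there is a $\zeta>0$ such that fully random hashing attains the Gaussian bound of Theorem 5 whenever all entries of the eigenvectors $u_i$ are at most $\zeta$ in magnitude.

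To see this, note that (S2) was used only for blocks $U$ of these eigenvectors. As the largest entry of $U$ tends to zero, $SU$ converges in law to a matrix of i.i.d. $\mathcal N(0,1/N)$ entries, by Lyapunov's theorem. By (S1), $\|U^TEU\|$ is bounded in $L^2$, so its expectation converges as well.

**Cost and limitations of the estimator:** Let $Q_{jl}=\langle y_j,y_l\rangle^2$, and solve $(Q+M\tau I)w+w_0\mathbf 1=r$ with $\mathbf 1^Tw=0$. Then
$$\hat Y_{NC}=\langle\alpha,\beta\rangle+\sum_{j=1}^Mw_j\langle\alpha,y_j\rangle\langle\beta,y_j\rangle .$$
The fit takes $O(M^2N+M^3)$ time. After $O(MN)$ work per point, each pair costs $O(N)$, as in plain feature hashing.

The guarantee is an average over pairs from $P$, and the estimator is not claimed to be unbiased for a given pair. Condition (4) excludes, for example, data consisting of copies of a few orthogonal vectors. The guarantee also concerns a typical hash function and cannot be averaged over all of them. If $\Sigma$ is the identity on two coordinates, fully random hashing makes them collide with probability $1/N$, and then $\mathcal R\ge1$.

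## 4 Rates for standard spectra

This paper is theoretical and reports no experiments. We instead evaluate the bounds for two standard spectra.

For $\sigma_i=i^{-\gamma}$ with $\gamma>1$, we have $t_k\asymp k^{1-\gamma}$. There are $\Theta(L\log L)$ pairs with $ij\le L$, and
$$\sum_{ij>L}(ij)^{-\gamma}\asymp\sum_{i\le L}i^{-\gamma}(L/i)^{1-\gamma}+L^{1-\gamma}\asymp L^{1-\gamma}\log L .$$
Hence $T_K\asymp K^{1-\gamma}\log^\gamma K$ for $K\ge2$.

For $\sigma_i=2^{-i}$, the product $2^{-l}$ occurs $l-1$ times, so $T_K=e^{-\Theta(\sqrt K)}$. Theorems 5 and 9 now give Table 1.

**Table 1** Order of the minimax squared error over $\mathcal P(\sigma,\kappa)$, for large $D$ and a small constant failure probability

| Information used | $\sigma_i=i^{-\gamma}$ | $\sigma_i=2^{-i}$ |
|---|---|---|
| Either sketch, the pair's own norms | $N^{-1}$ | $N^{-1}$ |
| Feature hashing, $M\ge2$ other norms | $N^{-1}M^{1-\gamma}\log^\gamma M+N^{-(\gamma+1)/2}$ | $N^{-1}e^{-\Theta(\min(\sqrt M,\sqrt N))}$ |
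| Gaussian projection, $M\ge2$ other norms | $N^{-1}M^{1-\gamma}\log^\gamma M+N^{-\gamma}$ | $N^{-1}e^{-\Theta(\min(\sqrt M,N))}$ |

**Insight:** For a power law, feature hashing reaches its floor after about $\sqrt N\log^{\gamma/(\gamma-1)}N$ norms, so the regression is small.

The gain also does not depend on the two vectors being similar. If $\Sigma$ is a projection of large rank $r$, typical pairs are nearly orthogonal, and their own norms give almost no benefit. Yet once $M,N\ge Cr^2$, both $T_K$ and $t_k$ vanish, and the bound of Theorem 5 tends to zero with $\tau$.

## 5 Conclusion

The norms stored for variance reduction are measurements of one distortion that all points share. Using them jointly improves the rate of feature hashing whenever the spectrum decays. We determined the optimal rate and showed that a single ridge regression attains it. We also showed that collisions impose a floor that a Gaussian projection avoids.

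Two questions remain open. What is the optimal floor for a sketch with a fixed number $s\ge2$ of nonzero entries per column? What replaces $T_M$ for data that violate (4), such as tightly clustered data?

## Appendix—missing proofs

**Proof of Lemma 1.** (a) Bound the terms of $\Phi$ belonging to the $K$ largest products by $\tau$, and the others by the products themselves. This gives $\Phi(\tau)\le K\tau+T_K$. Equality holds when $\tau$ is the $(K+1)$-th largest product.

(b) For $s\ge0$ we have $\sum_i\min(\sigma_i,s)=\inf_k(ks+t_k)$, which is monotone in the tail sums. Apply this to each index of $\Phi$ in turn, and then use (a).

(c) Let $\phi(x)=\min(x,s)$. For $i\le3$,
$$\phi(\sigma_i)\le\phi(t_3/\eta)\le\eta^{-1}\sum_{j\ge4}\phi(\sigma_j).$$
Also $\sum_{j\ge4}\phi(\sigma_j)\le2\sum_{j\ge2}\phi(\sigma_{2j})$. Thus $\sum_i\phi(\sigma_i)\le\frac8\eta\sum_{j\ge2}\phi(\sigma_{2j})$. Apply this to each index of $\Phi$, and separate the pairs with an index above $N$:
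$$\Phi(\tau)\le L\sum_{i,j\ge2}\min(\sigma_{2i}\sigma_{2j},\tau)\le L\big(M\tau+T'+2t_0t_{2N}\big).$$
Now use (a) with $K=LM$. □

**Proof of Lemma 2.** For feature hashing,
$$\mathrm{Tr}(EA)=2\sum_{i<j}A_{ij}\,g(i)g(j)\,\mathbf 1[h(i)=h(j)].$$
The terms are orthogonal in $L^2$, which gives (S1). Consequently $\mathbb E\|U^TEU\|_F^2\le8k^2/N\le\epsilon^2$, which gives (S2). For a Gaussian matrix, (S1) holds with equality and (S2) follows from (F4). □

**Proof of Corollary 6.** By Lemma 1(b), we may take $\sigma$ to be the spectrum of $\Sigma$. By (4) with $A=I$ and Chebyshev's inequality, $\bar m\in[t_0/2,2t_0]$ except with probability $4\kappa^2/M$.

Let $K=\lfloor cM\rfloor$, and let $\tau_*$ be the least power of two that is at least $\max(T_K/K,\,4^{1-M}t_0^2)$. This number is deterministic, and it is among the candidates on the event above. Theorem 5 gives the claimed bound for the solution with $\tau=\tau_*$.

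Condition on $S$ and the first $M$ points. There are $O(M)$ candidate matrices $A=E+S^T\hat WS$. Write $\hat v'$ for the empirical variance on the remaining points. By (4) and (F1), an independent pair $x,x'$ satisfies $(x^TAx-x'^TAx')^2\ge c\|A\|_\Sigma^2$ with probability at least $c$. Pair up the remaining points. Hoeffding's inequality and a union bound then give $\hat v'(A)\ge c\|A\|_\Sigma^2$ for all candidates, except with probability $CMe^{-cM}$.

For the candidate belonging to $\tau_*$, Markov's inequality gives $\hat v'(A)\le C\|A\|_\Sigma^2$ except with probability $\delta/2$. The selected candidate therefore has at most $C$ times its error. For $M\ge C$, the failure probabilities sum to at most $2\delta$. □
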